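# On Isotropic JEPA Teachers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether a linear Joint-Embedding Predictive Architecture (JEPA) can attain *predictive isotropy*, the flat prediction spectrum that Lin, Liu and Hu identify as its optimality condition. This spectrum is set by the data, the mask and the teacher, and one teacher must serve all $K$ targets. We ask when an isotropic teacher exists and give two sharp answers.

On stationary linear dynamics, a mask always admits one if and only if its translates tile the nonnegative integers. For every mask, the worst-case conditioning is the value of a fractional tiling problem, and it can be as low as $1/(K-1)$.

On independent Gaussian target operators with $m$ features and $d$ predictive directions, an isotropic teacher appears at $m=(\sqrt2\pm\varepsilon)d$, once $K$ and $d$ exceed a constant depending only on $\varepsilon$. Below this width we determine the least attainable anisotropy, including its leading constant.

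## 1 Introduction

We study when the optimality condition of linear JEPA can be met. JEPA predicts the embeddings of $K$ target blocks from one context block [2]. Lin, Liu and Hu [1] analyze it as reduced-rank regression. At fixed trace and noise level, their excess-risk bound is smallest when the predictive Gram matrix $H_K$ has a flat spectrum.

However, $H_K$ does not depend on the student. Once the data and the mask are given, only the teacher can flatten it. The image experiments of [1] do so for one target, by rescaling canonical variates. With several targets, the same teacher must act on all of them. We therefore ask:

(Q1) Which predictive spectra can a shared teacher produce?

(Q2) Which masks guarantee an isotropic teacher on stationary data?

(Q3) How many features does the teacher need when the targets are unrelated?

For (Q1), a teacher $G$ acts only through $P=G^\top G$. An isotropic teacher exists exactly when the semidefinite program

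$$\sum_{k=1}^K M_k^\top PM_k=I_d,\qquad P\succeq0,\tag{1.1}$$

is feasible, where $M_k$ regresses the $k$-th target on the context (Lemma 3.1).

For (Q2), feasibility is an arithmetic property of the mask (Theorem 3.4). Predicting $1,2,3$ steps ahead always admits an isotropic teacher, and so does predicting $1,2,5,6$ steps ahead. Predicting $1,2,4$ steps ahead does not.

For (Q3), counting equations suggests that $m=d$ features suffice, as they do when $K=1$. Positivity moves the threshold to $m=\sqrt2\,d$ for many targets (Theorem 4.2).

**Contribution.**

- **A Tiling Law for Masks.** We compute the worst-case conditioning of every weighted mask and classify the masks that always admit isotropy. The obstruction also binds nonlinear teachers.
- **A Width Threshold.** We locate the threshold for exact feasibility of (1.1) with Gaussian $M_k$, and the optimal anisotropy below it.
- **Universality with Few Targets.** Sharp thresholds are known for ellipsoid fitting, whose constraints are independent [9–12]. Our roughly $d^2/2$ constraints are all built from the same $K$ matrices, and $K$ need not grow with $d$.

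**Roadmap.** Section 2 fixes the model. Section 3 treats (Q1) and (Q2), and Section 4 treats (Q3). Appendices A to C give standard tools, related work and proofs.

## 2 Preliminaries

Let $\widetilde Z$ be the whitened context. Let $z^{(1)},\dots,z^{(K)}\in\mathbb R^m$ be the target blocks, either raw or passed through a frozen backbone. We call $m$ the *width*.

**Assumption 2.1** (Shared teacher)**.** The target embeddings are $y^{(k)}=Gz^{(k)}$ for one matrix $G\in\mathbb R^{d\times m}$.

**Assumption 2.2** (Saturation)**.** The rows of the matrices $\mathbb E[z^{(k)}\widetilde Z^\top]$ together span a subspace of dimension $d$, the embedding dimension.

Let $V$ hold an orthonormal basis of this subspace, and put $M_k:=\mathbb E[z^{(k)}\widetilde Z^\top]V\in\mathbb R^{m\times d}$. In this basis, the predictive Gram matrix of [1] is

$$H_K(G)=\Psi(G^\top G),\qquad \Psi(P):=\sum_{k=1}^KM_k^\top PM_k .$$

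For an $n\times n$ matrix $B$, write $\overline{\operatorname{tr}}B:=\operatorname{tr}(B)/n$ and $B^\circ:=B-(\overline{\operatorname{tr}}B)I$. Let $|B|_p:=(\overline{\operatorname{tr}}|B|^p)^{1/p}$, with $|B|_\infty$ the operator norm. The norms $\|\cdot\|_F$ and $\|\cdot\|_*$ are the unnormalized Frobenius and nuclear norms. We set $\mathbb N=\{0,1,\dots\}$.

**Definition 2.3** (Isotropic teacher)**.** For a teacher with $H=H_K(G)\ne0$, its *conditioning* and *anisotropy* are

$$\kappa^2(G):=\frac{\lambda_d(H)}{\lambda_1(H)},\qquad \Delta(G):=\frac{|H^\circ|_2}{\overline{\operatorname{tr}}H}.$$

It is *isotropic* if $\kappa^2(G)=1$, equivalently if $\Delta(G)=0$.

The post-saturation bound of [1, Proposition 3.11] carries the factor $1/\kappa^2$.

## 3 Main Theory

### 3.1 Teacher Design as a Semidefinite Program

A teacher has only $d$ outputs. The Barvinok–Pataki argument [3, 4] shows that this costs nothing.

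**Lemma 3.1** (Attainable Gram matrices)**.** For every $P\succeq0$ there is $G\in\mathbb R^{d\times m}$ with $H_K(G)=\Psi(P)$.

*Proof.* The proof is in Section C.1. □

For $K=1$, the pseudoinverse $G=M_1^+$ is isotropic. Any obstruction therefore comes from sharing the teacher.

### 3.2 Stationary Data and Fractional Tilings

**Definition 3.2** (World and mask)**.** A *world* is a centered stationary Gaussian process $z_{t+1}=Az_t+\epsilon_{t+1}$ in $\mathbb R^m$. The innovations are i.i.d., $\operatorname{Cov}(z_t)\succ0$, and $A$ has spectral radius below one.

Fix a first horizon $\ell\ge1$ with $A^\ell\ne0$. A *mask* is a finite set $S\subset\mathbb N$ containing $0$. The context is $z_0$ and the targets are $z_{\ell+s}$ for $s\in S$. Thus $K=|S|$ and $d=\operatorname{rank}A^\ell$.

We also allow weights $w_s>0$ on $S$, such as sampling probabilities or discounts. They multiply the corresponding terms of $H_K$. We put $w_s=0$ off $S$.

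**Definition 3.3** (Tiling ratio)**.** With $(w*a)_n:=\sum_{s\le n}w_sa_{n-s}$, let

$$\theta(w):=\max\big\{\theta:\ \text{some } a\in[0,\infty)^{\mathbb N}\text{ has }\theta\le(w*a)_n\le1\text{ for all }n\in\mathbb N\big\}.$$

The maximum exists by compactness, since $a_n\le1/w_0$. It measures how evenly weighted translates of the mask can cover the half-line. We write $\theta(S)$ for unit weights.

The extremal world is a camera panning over static noise: $z_t=(x_{t+1},\dots,x_{t+d+\ell})$ with i.i.d. standard Gaussian $x_i$. We call it the *panning world*.

**Theorem 3.4** (Conditioning equals the tiling ratio)**.**

1. Every world has a teacher with $\kappa^2\ge\theta(w)$.
2. For every $\varepsilon>0$ and all large $d$, every teacher in the panning world has $\kappa^2\le\theta(w)+\varepsilon$. This remains true for square-integrable nonlinear teachers.

*Proof.* The proof is in Section C.2. □

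### 3.3 Masks That Always Admit Isotropy

**Corollary 3.5** (Tiling law)**.** For unit weights, the following are equivalent.

1. Every world has an isotropic teacher for $S$.
2. $\mathbb N$ is a disjoint union of translates of $S$.
3. $S=\{\sum_{i=1}^r b_ig_i:0\le b_i<n_i\}$ with integer digits $b_i$, for positive integers $n_i,g_i$ such that $n_ig_i$ divides $g_{i+1}$.

**Corollary 3.6** (Worst masks and safe weights)**.** For $K\ge2$, the minimum of $\theta(S)$ over masks of size $K$ is exactly $1/(K-1)$. In contrast, $\theta(w)=1$ whenever $w_0\ge w_1\ge w_2\ge\cdots$.

*Proof.* Both corollaries are proved in Section C.3. □

**Remark 3.7** (Dyadic horizons)**.** The horizons $1,2,4$ give $S=\{0,1,3\}$. Any $u=w*a$ with $a\ge0$ satisfies $u_1+u_3\ge2u_0+u_2$, so $\theta\le2/3$. The sequence $a=\frac13(2,1,1,0,1,1,1,\dots)$ attains this value. Adding horizon $4$ to $\{1,2\}$ can thus destroy isotropy, and adding horizon $3$ restores it.

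**Remark 3.8** (Motion causes the obstruction)**.** If the reduced transition $\Phi$ in (C.1) is normal, then $Q=(\sum_sw_s\Phi^{s\top}\Phi^s)^{-1}$ gives isotropy for every mask. This covers reversible worlds. The failure is nevertheless robust, since the optimal conditioning in (C.1) is continuous in $\Phi$.

## 4 The Width Threshold

Stationary targets are tied together by one transition matrix. We now consider unrelated targets.

**Assumption 4.1** (Heterogeneous targets)**.** The matrices $M_1,\dots,M_K\in\mathbb R^{m\times d}$ have independent $N(0,1)$ entries.

Any such family arises from $z^{(k)}=M_kV^\top\widetilde Z+\text{noise}$. Write $\alpha:=m/d$ and define

$$\varphi_\alpha(\gamma):=\Big(\int_{-2}^2(\alpha s+\gamma)_+^2\,\frac{\sqrt{4-s^2}}{2\pi}\,ds\Big)^{1/2},\qquad \gamma_\star(\alpha):=\min\{\gamma\ge0:\varphi_\alpha(\gamma)\ge1\}.$$

Since $\varphi_\alpha(0)=\alpha/\sqrt2$, we have $\gamma_\star(\alpha)>0$ exactly when $\alpha<\sqrt2$.

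**Theorem 4.2** (Width threshold)**.** There is an absolute $c>0$, and for every $\varepsilon\in(0,\frac14)$ there is $N_0(\varepsilon)$, such that the following holds under Assumption 4.1. If $K,d\ge N_0$ and $m\ge d$, then with probability at least $1-e^{-cd}$:

1. If $\alpha\ge\sqrt2+\varepsilon$, an exactly isotropic teacher exists.
2. If $\alpha\le\sqrt2-\varepsilon$, no isotropic teacher exists.
3. If $\alpha\le2$, then $\big|\sqrt{\alpha K}\,\min_G\Delta(G)-\gamma_\star(\alpha)\big|\le\varepsilon$.

*Proof Sketch.* On matrices with bounded spectrum, the centered map $\Psi$ obeys Gordon's min-max inequality up to a small error. It does not behave like a Gaussian map on spiky matrices, since $\Psi$ sends rank one to rank at most $K$.

We show that it strongly expands the nuclear norm of every low-rank matrix. Optimal primal and dual solutions must then consist of a flat part and a small low-rank part. These two parts see independent Gaussian variables, and Jensen's inequality shows that the low-rank part cannot help. Sections C.4 to C.8 give the full argument. □

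**Remark 4.3** (A gauge is not enough)**.** At $m=d$, an invertible teacher is just a change of coordinates on the target embedding. The choice $G=I$ has $\Delta\approx K^{-1/2}$, while the best choice has $\Delta\approx0.455\,K^{-1/2}$. Moreover, $\kappa^{-2}\ge1+2\Delta$, because a standard deviation is at most half the range. Below the threshold, random targets therefore approach the second saturation $\kappa=1$ of [1, Remark 3.13] without reaching it.

**Remark 4.4** (Random channels)**.** Normalizing $\Psi$ on the input side does not change the cone of its outputs, and gives a real Haar-random quantum channel with $K$ Kraus operators. Theorem 4.2 thus locates the input dimension at which the image of such a channel first contains the maximally mixed state.

## 5 Concluding Remarks

Predictive isotropy is always attainable for one target, but a shared teacher may be unable to provide it for several. On stationary data, the masks that guarantee it are the tiles of the half-line. On many unrelated targets, it requires $\sqrt2$ teacher features per predictive direction. Appendix B discusses earlier work and the limits of these results.

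# Appendix

## A Supplementary Theoretical Backgrounds

Throughout, $C$ and $c$ denote positive absolute constants. We use the following standard facts [21, 22]. Here $g$ is a standard Gaussian vector.

- **Nets.** A subset of the radius-$\rho$ ball of an $N$-dimensional normed space contains a $\zeta$-net of size at most $(1+2\rho/\zeta)^N$.
- **Concentration.** An $L$-Lipschitz $f$ satisfies $\mathbb P(f(g)-\mathbb Ef>t)\le e^{-t^2/2L^2}$. A locally Lipschitz $f$ satisfies $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.
- **Hanson–Wright.** $\mathbb P(|g^\top Bg-\operatorname{tr}B|>t)\le2\exp(-c\min\{t^2/\|B\|_F^2,\ t/|B|_\infty\})$.
- **Wishart matrices.** If $\Gamma$ is an $a\times b$ standard Gaussian matrix with $a\ge b$, then $|\Gamma^\top\Gamma-aI|_\infty\le C\sqrt{ab}$ with probability at least $1-2e^{-b}$.
- **GOE.** Let $W_n$ be symmetric Gaussian with variance $1/n$ off the diagonal and $2/n$ on it. Its spectral law tends to the semicircle on $[-2,2]$, and $|W_n|_\infty\to2$, both in probability.

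For $Y\in\mathbb R^{a\times b}$ with $a\ge b$, let $\operatorname{dist}(Y):=(\sum_j(\sigma_j(Y)-1)^2)^{1/2}$. This is the Frobenius distance from $Y$ to the matrices with orthonormal columns.

**Lemma A.1.** If $\Gamma$ is as above and $\zeta^2\ge b/a$, then

$$\mathbb P\big(\operatorname{dist}(\Gamma/\sqrt a)>3\zeta\sqrt b\big)\le e^{-\zeta^2ab}.$$

*Proof.* We have $\mathbb E\operatorname{dist}^2\le\mathbb E\|\Gamma^\top\Gamma/a-I\|_F^2=b(b+1)/a\le2\zeta^2b$. The distance is $a^{-1/2}$-Lipschitz in $\Gamma$, so concentration gives the claim. □

**Lemma A.2.** Let $r=\lfloor\delta n\rfloor$ with $0<\delta<1$, and let $K\ge2$. Consider pairs $(L,P)$, where $L\subset\mathbb R^n$ has dimension $r$ and $P$ is symmetric with range in $L$ and $|P|_1\le1$. There is a family of at most $\exp(C\delta n^2\log K)$ such pairs with the following property. For every $(L,P)$, some member $(\tilde L,\tilde P)$ and some orthogonal $O$ satisfy

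$$|O-I|_\infty\le1/K,\qquad OL=\tilde L,\qquad |OPO^\top-\tilde P|_1\le1/K .$$

In particular, every set of such matrices $P$ contains a $6/K$-net for $|\cdot|_1$ of at most that size.

*Proof.* Take a $1/(4K)$-net of orthonormal $r$-frames in operator norm. Rotating through the principal angles carries $L$ to the span $\tilde L$ of a nearby frame, and gives $O$. For each $\tilde L$, take a $1/K$-net of the admissible matrices. The total size is at most $(CK)^{nr+r^2}$. The last claim follows from $|P-\tilde P|_1\le3/K$. □

## B Related Works and Discussion

**Isotropy in JEPA.** The closest work is [1], which defines predictive isotropy and compares operators of equal trace. We ask which of those operators a shared teacher can produce. Isotropy of the embedding, advocated in [19] and questioned in [20], is a different condition.

**Gramians and tilings.** The matrix (C.1) is a sampled observability Gramian, as in dynamical sampling [15]. Wu [16] studies sampling schemes that preserve frame bounds for positive and normal dynamics with a given observation operator. We optimize that operator and allow non-normal dynamics.

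The decomposition $I=\sum D_n$ in Section C.2 is classical. Testing such inequalities on the shift is the idea behind Agler's hereditary calculus [14]. The classification of tiles of $\mathbb N$ is de Bruijn's [5]. Our contribution is the equality between conditioning and the tiling ratio.

**Random semidefinite programs.** For a fully Gaussian linear map, the constant $\sqrt2$ follows from equating the statistical dimension $m(m+1)/4$ of the semidefinite cone with the number of constraints [6, 8]. This settles only the regime where $K\to\infty$ before $d$.

Ellipsoid fitting has the same threshold as its Gaussian model, both approximately [9] and exactly [10–12]. Splitting a dual certificate into concentrated and flat parts also occurs in that literature. There the constraints are independent and use order $d^3$ random variables. Ours are dependent and may use only order $d^2$.

Lemma C.4 combines Gordon's comparison [6] with the interpolation of Nourdin, Peccati and Viens [7]. The summation by parts in Lemma C.2 is modeled on the $\ell_1$ analysis of expander graphs [13]. Work on random channels bounds their spectral gap [18] and shows that they are nearly unital [17]. We know of no earlier threshold for an exactly maximally mixed output.

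**Limitations.** We work at the population level, under saturation, and report no experiments. Changing the teacher also changes the residual noise, so we do not claim that an isotropic teacher has the smallest risk. The constant $N_0$ is large and not optimized. We do not determine the exact threshold at a fixed $K\ge2$.

## C Proofs of Main Text

### C.1 Proof of Attainable Gram Matrices

Among positive semidefinite matrices with the given image, choose $P$ of least rank $r$. Suppose $r>d$. The symmetric matrices with range in that of $P$ form a space of dimension $r(r+1)/2>d(d+1)/2$, so one of them, $D\neq0$, has $\Psi(D)=0$.

The set of $t$ with $P+tD\succeq0$ is a closed interval around $0$ and is not all of $\mathbb R$. At an endpoint the rank drops, a contradiction. Hence $r\le d$ and $P=G^\top G$ with $G\in\mathbb R^{d\times m}$. □

### C.2 Proof of the Conditioning Formula

Whitening the frames multiplies $G$ by an invertible matrix, so assume $\operatorname{Cov}(z_t)=I$. Then $AA^\top\preceq I$ and $\mathbb E[z_tz_0^\top]=A^t$.

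The columns of $V$ span the row space of $A^\ell$, which is invariant under $A^\top$. Hence $V^\top A=\Phi V^\top$, where $\Phi:=V^\top AV$ is a contraction with spectral radius below one. It follows that $M_s=M_0\Phi^s$, and $M_0=A^\ell V$ is injective. Therefore

$$H_K=\sum_sw_s\,\Phi^{s\top}Q\,\Phi^s,\tag{C.1}$$

where $Q=(GM_0)^\top GM_0$ ranges over all positive semidefinite $d\times d$ matrices.

*Part 1.* Put $D_n:=\Phi^{n\top}(I-\Phi^\top\Phi)\Phi^n\succeq0$. The series $\sum_nD_n$ telescopes to $I$. Let $a$ attain $\theta(w)$ and take $Q=\sum_na_nD_n$. Since $\Phi^{s\top}D_n\Phi^s=D_{n+s}$,

$$\theta(w)I\preceq H_K=\sum_n(w*a)_nD_n\preceq I .$$

*Part 2.* In the panning world, $\Phi$ is the shift: $\Phi v_n=v_{n-1}$ and $\Phi v_0=0$ on an orthonormal basis $v_0,\dots,v_{d-1}$. Scale a teacher so that $\lambda_1(H_K)=1$, and set $a_n:=v_n^\top Qv_n\ge0$. By (C.1),

$$\kappa^2\le v_n^\top H_Kv_n=(w*a)_n\le1\qquad(n<d).$$

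Suppose $\kappa^2>\theta(w)+\varepsilon$ is attainable for infinitely many $d$. The corresponding sequences lie in $[0,1/w_0]$, so a subsequence converges coordinatewise. Its limit contradicts Definition 3.3.

For a nonlinear teacher $f$, Gaussianity gives $\mathbb E[z_0\mid z_t]=A^{t\top}z_t$. Thus $\mathbb E[f(z_t)z_0^\top]=GA^t$ with $G=\mathbb E[f(z_0)z_0^\top]$. So $f$ has the same $H_K$ as a linear teacher. □

### C.3 Proof of the Tiling Law and Extremal Masks

*Corollary 3.5.* By Theorem 3.4, statement 1 holds exactly when some $a\ge0$ satisfies $\mathbf 1_S*a\equiv1$. This equation reads

$$a_n=1-\sum_{s\in S,\ 0<s\le n}a_{n-s}.$$

By induction every $a_n$ is an integer, so $a_n\in\{0,1\}$. Such a sequence is precisely the indicator of the offsets in a tiling. The equivalence of statements 2 and 3 is de Bruijn's theorem [5], specialized to a finite summand.

*Corollary 3.6.* Scan $\mathbb N$ from left to right, and start a translate of $S$ at each point not yet covered. Starting points are covered once, and other points between $1$ and $K-1$ times. Hence $\theta(S)\ge1/(K-1)$.

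For equality, take $S=\{0\}\cup\{K-1,\dots,2K-3\}$. For $n\le K-2$ we have $a_n=(w*a)_n\ge\theta$. Therefore $1\ge(w*a)_{2K-3}\ge(K-1)\theta$.

Finally, $w*a\equiv1$ is equivalent to $a_0=1/w_0$ and $w_0a_n=\sum_{j=1}^n(w_{j-1}-w_j)a_{n-j}$ for $n\ge1$. For nonincreasing weights this solution is nonnegative. □

### C.4 Uniform Bounds for the Centered Map

The remaining sections prove Theorem 4.2. We assume $\alpha\in[\frac12,2]$ and take $K$ and $d$ large. The symbol $o(1)$ denotes a quantity that vanishes as $\min\{K,d\}\to\infty$, uniformly in the other parameters. Set

$$\delta:=(\log K)^{-2},\qquad R:=(\log K)^2,$$

$$\mathcal A(P):=\frac{\Psi(P)-K\operatorname{tr}(P)I_d}{\sqrt{Kmd}},\qquad \xi(P,X):=\overline{\operatorname{tr}}\big(X\mathcal A(P)\big)=:\overline{\operatorname{tr}}\big(P\mathcal A^*(X)\big).$$

The map $\mathcal A^*/\alpha$ is the map $\mathcal A$ of the transposed family $(M_k^\top)$. Each estimate for $\mathcal A$ below therefore also holds for $\mathcal A^*$.

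Let $|B|_{(\rho)}:=\max\{|B|_2,|B|_\infty/\rho\}$. Let $\Xi_\rho$ be the supremum of $|\xi(P,X)|$ over all square matrices, not necessarily symmetric, with $|P|_{(\rho)},|X|_{(\rho)}\le1$.

**Lemma C.1.** For $\rho\in\{1,R\}$ and $t\ge C$, we have $\mathbb P(\Xi_\rho>t)\le e^{-ctd^2}$. Moreover, on an event $\Omega$ of probability at least $1-Ce^{-cd}$, the quantities $\Xi_R$, $|\mathcal A(I)|_\infty$ and $|\mathcal A^*(I)|_\infty$ are at most $C$, and every symmetric $P$ satisfies

$$|\overline{\operatorname{tr}}\mathcal A(P)|\le C|P|_1,\qquad|\mathcal A(P)|_1\le C\sqrt K\,|P|_1 .\tag{C.2}$$

*Proof.* The variable $\xi(P,X)$ is a centered quadratic form in the entries of the $M_k$. Its matrix has Frobenius norm $|P|_2|X|_2/d\le1/d$ and operator norm at most $R^2/(d\sqrt{Kmd})\le d^{-2}$. Hanson–Wright and $\frac14$-nets of the two unit balls, with at most $9^{m^2+d^2}$ pairs, give the tail bound.

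The Wishart estimate bounds $\mathcal A(I)$ and $\mathcal A^*(I)$. The first part of (C.2) follows from $\overline{\operatorname{tr}}\mathcal A(P)=\overline{\operatorname{tr}}(P\mathcal A^*(I))$. For $P\succeq0$ it gives $|\Psi(P)|_1=\overline{\operatorname{tr}}\Psi(P)\le2Km|P|_1$, and hence the second part. For general $P$, apply this to its positive and negative parts. □

### C.5 Low-Rank Expansion

**Lemma C.2.** With probability at least $1-Ce^{-cd}$, every symmetric $P$ of rank at most $\delta m$ satisfies

$$|\mathcal A(P)|_1\ge c\,\delta^{-1/2}|P|_1 .$$

*Proof.* We intersect all events with $\Omega$. Write $P=\sum_ip_iu_iu_i^\top$ with orthonormal $u_i$ and $|p_1|\ge|p_2|\ge\cdots$. Fix a small absolute constant $\eta$, and put $\zeta=\eta^3$ and $r_0=\lfloor\zeta^2d/K\rfloor$.

*Step 1: rank $r\le r_0$.* For an orthonormal frame $U=(u_1,\dots,u_r)$, let $Y(U)$ be the $d\times Kr$ matrix with columns $M_k^\top u_i/\sqrt d$, ordered by increasing $i$. On $\Omega$ we have $\sum_kM_kM_k^\top\preceq2KdI$, so

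$$\|Y(U)-Y(U')\|_F^2\le2K\|U-U'\|_F^2 .$$

Apply Lemma A.1 on a $\zeta$-net of frames in operator norm. Outside probability $\sum_{r\ge1}(3/\zeta)^{mr}e^{-\zeta^2Krd}\le e^{-d}$,

$$\operatorname{dist}(Y(U))\le5\zeta\sqrt{Kr}\qquad\text{for all }r\le r_0\text{ and all }r\text{-frames }U.\tag{C.3}$$

Now $\Psi(P)=d\,Y\Lambda Y^\top$, where the diagonal matrix $\Lambda$ repeats each $p_i$ exactly $K$ times. Apply Gram–Schmidt to the columns $\tilde y_j$ of $\binom{Y}{\eta I}$. This gives orthonormal vectors $q_j$ and numbers $t_j=\langle\tilde y_j,q_j\rangle>0$.

Fix a prefix length $n=Ki$, and let $\sigma_j$ be the singular values of the first $n$ columns of $Y$. Comparing Gram determinants gives $\prod_{j\le n}t_j=\prod_{j\le n}(\sigma_j^2+\eta^2)^{1/2}$. The function $\frac12\log(\sigma^2+\eta^2)$ is $\frac1{2\eta}$-Lipschitz and nonnegative at $\sigma=1$. So (C.3) and the AM–GM inequality yield

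$$\frac1n\sum_{j\le n}t_j\ge e^{-5\zeta/(2\eta)}\ge1-3\eta^2,\qquad \frac1n\sum_{j\le n}\|\tilde y_j\|^2\le(1+5\zeta)^2+\eta^2 .$$

Hence $\sum_{j\le n}\|\tilde y_j-q_j\|^2\le C\eta^2n$ for every such prefix. Since $|p_i|$ is nonincreasing, summation by parts gives

$$\sum_j|\Lambda_{jj}|\,\|\tilde y_j-q_j\|^2\le C\eta^2\|\Lambda\|_* .$$

Put $Y_0=\binom Y0$ and $Q=(q_j)$. Then $\|(Y_0-Q)|\Lambda|^{1/2}\|_F\le C\eta\|\Lambda\|_*^{1/2}$. By Cauchy–Schwarz,

$$\|Y_0\Lambda Y_0^\top-Q\Lambda Q^\top\|_*\le C\eta\|\Lambda\|_* .$$

For small $\eta$ this gives $|\Psi(P)|_1\ge\frac12\|\Lambda\|_*=\frac12Km|P|_1$.

The rank of $\Psi(P)$ is at most $Kr\le d/2$, so $0$ is a median of its eigenvalues. Subtracting a multiple of $I$ therefore cannot lower its nuclear norm. We obtain

$$|\mathcal A(P)|_1\ge c\sqrt K\,|P|_1 .\tag{C.4}$$

*Step 2: rank at most $\delta m$.* Normalize $|P|_1=1$, and let $P'$ keep the first $r_0$ terms. If $|P-P'|_1\le c_1$ for a small absolute $c_1$, then (C.2) and (C.4) give $|\mathcal A(P)|_1\ge c\sqrt K$, which suffices.

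Let $\mathcal T$ be the set of remaining matrices, and fix $P\in\mathcal T$. We have $\sum_{r_0<i\le\delta m}|p_i|>c_1m$ and $\sum_{i\le\delta m}i^{-1/2}\le2\sqrt{\delta m}$. So some index $r>r_0$ satisfies

$$|p_r|\sqrt{r/m}\ge\tfrac12c_1\delta^{-1/2},\qquad Kr>\zeta^2d .$$

Let $b=\lfloor\zeta^2d/144\rfloor$, and split $M_k=(M_k',M_k'')$ into $d-b$ and $b$ columns. The corresponding off-diagonal block of $\sqrt{Kmd}\,\mathcal A(P)$ is $\sum_kM_k'^\top PM_k''$. Given the $M_k''$, it has the law of $\Gamma'\Sigma^{1/2}$, where

$$\Sigma=\sum_kM_k''^\top P^2M_k''\succeq p_r^2\,\Gamma^\top\Gamma .$$

Here $\Gamma'$ and $\Gamma$ are standard Gaussian matrices of sizes $(d-b)\times b$ and $Kr\times b$.

Apply Lemma A.1 to both, with parameter $1/12$. With probability at least $1-2e^{-cd^2}$, each has at least $3b/4$ singular values no smaller than half the square root of its row count. Intersecting subspaces shows that $\Gamma'\Sigma^{1/2}$ has at least $b/2$ singular values no smaller than $\frac14|p_r|\sqrt{Kr(d-b)}$. Thus

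$$|\mathcal A(P)|_1\ge c|p_r|\sqrt{r/m}\ge c\,\delta^{-1/2}.$$

By Lemma A.2, $\mathcal T$ contains a $6/K$-net of size $\exp(C\delta d^2\log K)=e^{o(1)d^2}$. A union bound covers this net. By (C.2), passing from the net to $\mathcal T$ costs at most $C/\sqrt K$. □

For a symmetric $n\times n$ matrix $P$, let $P_s$ keep its $\lfloor\delta n\rfloor$ eigenvalues of largest modulus, and put $P_f=P-P_s$. Call $P\ne0$ *regular* if

$$|P_s|_1\le\delta^{1/4}|P_f|_2,\qquad|P_f|_\infty\le R\,|P_f|_2 .$$

**Lemma C.3.** Fix a constant $C_0$. For large $K$, on the events of Lemmas C.1 and C.2, every symmetric $P\neq0$ with $|\mathcal A(P)|_1\le C_0|P|_1$ is regular.

*Proof.* By duality, $|\mathcal A(P_f)|_1\le\Xi_R|P_f|_{(R)}$. Hence

$$c\,\delta^{-1/2}|P_s|_1\le|\mathcal A(P_s)|_1\le C_0|P_s|_1+(C_0+C)|P_f|_{(R)} .$$

This gives $|P_s|_1\le C'\sqrt\delta\,|P_f|_{(R)}$, with $C'$ depending only on $C_0$. In particular $P_f\ne0$. It remains to show $|P_f|_{(R)}=|P_f|_2$.

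If $\delta m\ge1$, the ordering of eigenvalues gives

$$|P_f|_\infty\le2|P_s|_1/\delta\le2C'\delta^{-1/2}|P_f|_{(R)}<R\,|P_f|_{(R)},$$

which forces this equality. If $\delta m<1$, then $|P_f|_\infty\le\sqrt m\,|P_f|_2\le R|P_f|_2$. □

### C.6 A Min-Max Comparison

Let $\mathcal F_n$ be the set of symmetric $n\times n$ matrices with $|B|_2=1$ and $|B|_\infty\le R$. With independent GOE matrices, put

$$g(P,X):=\alpha\,\overline{\operatorname{tr}}(W_mP)+\overline{\operatorname{tr}}(W_dX).$$

**Lemma C.4.** Let $\mathcal P\subset\mathcal F_m$ and $\mathcal X\subset\mathcal F_d$ be nonempty and compact. Let $\psi(P,X)=\psi_1(P)+\psi_2(X)$ be deterministic and continuous. For $\varepsilon\in(0,1)$, and $K,d$ large in terms of $\varepsilon$ alone,

$$\min_{\mathcal P}\max_{\mathcal X}(\xi+\psi)\ \ge\ \mathbb E\min_{\mathcal P}\max_{\mathcal X}(g+\psi)-\varepsilon$$

with probability at least $1-2e^{-c\varepsilon^2d^2}$. The same holds with $-\xi$ in place of $\xi$, and with $\min_{\mathcal X}\max_{\mathcal P}$ on both sides.

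*Proof.* Write $\xi=\xi(P,X)$ and $\xi'=\xi(P',X')$, with overlaps $\omega_1=\overline{\operatorname{tr}}(PP')\le1$ and $\omega_2=\overline{\operatorname{tr}}(XX')\le1$. The gradient of $\xi$ in $M_k$ is $2PM_kX/(d\sqrt{Kmd})$. Consequently

$$\tfrac12\langle\nabla\xi,\nabla\xi'\rangle=\frac2{d^2}\Big(\omega_1\omega_2+\frac{\xi(P'P,XX')}{\sqrt{\alpha K}}\Big),\qquad|\xi(P'P,XX')|\le R^4\,\Xi_1 .\tag{C.5}$$

The corresponding covariance of $g$ is $\frac2{d^2}(\omega_1+\omega_2)$.

*Expectations.* Round $P$ and $X$ to $1/K$-nets in operator norm, each of size at most $\exp(Cd^2\log K)$. On each cell, replace $\psi_1$ by its infimum and $\psi_2$ by its supremum. Rounding moves $\xi$ by at most $2R\,\Xi_1/K$ and $g$ by at most $(2|W_m|_2+|W_d|_2)/K$. Both expectations therefore change by $o(1)$.

Index the nets by $i$ and $j$. With $\beta=d^2K^{1/4}$, define

$$F(x):=-\frac1\beta\log\sum_i\Big(\sum_je^{\beta x_{ij}}\Big)^{-1}.$$

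Then $F$ is within $o(1)$ of $\min_i\max_jx_{ij}$. Direct differentiation shows that $\partial_{ij}\partial_{i'j'}F\ge0$ for $i\ne i'$, and that the absolute values of all second derivatives sum to at most $4\beta$.

Let $g_0\sim N(0,2/d^2)$ be independent of everything else, and set

$$x(t)=\sqrt t\,(\xi+g_0)+\sqrt{1-t}\,g+\psi .$$

Centered Gaussian quadratic forms satisfy $\mathbb E[\xi h]=\frac12\mathbb E\langle\nabla\xi,\nabla h\rangle$. Integration by parts and (C.5) give

$$\frac{d}{dt}\mathbb EF(x(t))=\frac1{d^2}\sum_{ij,\,i'j'}\mathbb E\Big[\partial_{ij}\partial_{i'j'}F\cdot\Big((1-\omega_1)(1-\omega_2)+\frac{\xi(P'P,XX')}{\sqrt{\alpha K}}\Big)\Big].$$

The product $(1-\omega_1)(1-\omega_2)$ is nonnegative and vanishes when $i=i'$. So the derivative is at least $-CR^4K^{-1/4}\,\mathbb E\Xi_1=-o(1)$. The common shift $g_0$ does not affect $\mathbb EF$. With $f:=\min\max(\xi+\psi)$, we conclude that

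$$\mathbb Ef\ge\mathbb E\min\max(g+\psi)-o(1).$$

*Concentration.* Let $\mathcal C$ be the set of families $(M_k)$ on which $\|\nabla\xi(P,X)\|\le3/d$ throughout $\mathcal P\times\mathcal X$. It is convex, because these gradients are linear in $(M_k)$. By (C.5) and Lemma C.1, $\mathbb P(\mathcal C^c)\le e^{-d^2}$ and

$$\operatorname{Var}f\le\mathbb E\sup\|\nabla\xi\|^2\le9/d^2 .$$

On $\mathcal C$ the function $f$ is $3/d$-Lipschitz. Let $\tilde f$ extend it to the whole space with the same constant. By Chebyshev's inequality, each of $f$ and $\tilde f$ lies within $6/d$ of its mean with probability at least $3/4$. Hence $|\mathbb Ef-\mathbb E\tilde f|\le12/d$, and concentration of $\tilde f$ finishes the proof.

The argument is unchanged by negating $\xi$ or exchanging the two sets. □

### C.7 Removing the Low-Rank Part

**Lemma C.5.** Fix $\gamma\in[0,2]$ and $\varepsilon\in(0,1)$. For $K,d$ large in terms of $\varepsilon$, with probability at least $1-Ce^{-cd}$:

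(a) Every regular $P\succeq0$ with $|P_f|_2=1$ satisfies

$$|\mathcal A(P)^\circ|_2-\gamma\,\overline{\operatorname{tr}}P\ge1-\varphi_\alpha(\gamma)-\varepsilon .$$

(b) For every regular $X$ with $|X_f|_2=1$, some $P\succeq0$ satisfies

$$\gamma\,\overline{\operatorname{tr}}P-\xi(P,X)\ge\varphi_\alpha(\gamma)-1-\varepsilon .$$

*Proof.* Let $\mathcal F_m^+$ be the positive semidefinite part of $\mathcal F_m$, and $\mathcal F_d^\circ$ the traceless part of $\mathcal F_d$. We first show that for deterministic symmetric $B$,

$$\mathbb E\max_{X\in\mathcal F_d^\circ}\overline{\operatorname{tr}}\big((W_d+B)X\big)\ge1-o(1),\tag{C.6}$$

$$\mathbb E\max_{P\in\mathcal F_m^+}\overline{\operatorname{tr}}\big((\alpha W_m+\gamma I-B)P\big)\ge\varphi_\alpha(\gamma)-|\overline{\operatorname{tr}}B|-o(1).\tag{C.7}$$

Both left sides are convex in $B$ and invariant under orthogonal conjugation. By Jensen's inequality over the orthogonal group, replacing $B$ by $(\overline{\operatorname{tr}}B)I$ can only lower them. Dropping this scalar does not affect (C.6), and costs at most $|\overline{\operatorname{tr}}B|$ in (C.7).

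For $B=0$, test with the normalized matrices $W_d^\circ$ and $(\alpha W_m+\gamma I)_+$. They are admissible with probability $1-o(1)$, and the semicircle law gives the stated values. The bound $\mathbb E|W_n|_2^2\le2$ justifies taking expectations.

*Part (a).* Fix a pair $(\tilde L,\tilde P)$ from Lemma A.2, and let $\mathcal P$ consist of the matrices in $\mathcal F_m^+$ that vanish on $\tilde L$. The matrix $B=\mathcal A(\tilde P)$ depends only on the projections of the $M_k$ onto $\tilde L$. The restriction of $\xi$ to $\mathcal P\times\mathcal F_d^\circ$ depends only on their projections onto $\tilde L^\perp$. The two are independent.

Condition on $B$, and apply Lemma C.4 with $\psi(P',X)=-\gamma\,\overline{\operatorname{tr}}P'+\overline{\operatorname{tr}}(BX)$. The Gaussian side separates into two terms. Its $X$ term obeys (C.6). Its $P'$ term is at least

$$-\mathbb E|(\gamma I-\alpha W_m)_+|_2=-\varphi_\alpha(\gamma)-o(1).$$

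Outside probability $2e^{-c\varepsilon^2d^2}$, every $P'\in\mathcal P$ thus satisfies

$$\max_{X\in\mathcal F_d^\circ}\xi(\tilde P+P',X)-\gamma\,\overline{\operatorname{tr}}P'\ge1-\varphi_\alpha(\gamma)-\varepsilon/2 .\tag{C.8}$$

There are only $e^{o(1)d^2}$ pairs, so (C.8) holds for all of them outside probability $e^{-d}$.

Now take a regular $P$ as in (a). Apply Lemma A.2 to $P_s$ and its eigenspace, and put $P'=OP_fO^\top\in\mathcal P$. Then $|P-\tilde P-P'|_1\le C/K$. On $\Omega$, replacing $\tilde P+P'$ by $P$ changes $\xi$ by at most $CR/\sqrt K=o(1)$. Also $|\overline{\operatorname{tr}}P-\overline{\operatorname{tr}}P'|\le\delta^{1/4}$. Since $\xi(P,X)\le|\mathcal A(P)^\circ|_2$ on $\mathcal F_d^\circ$, part (a) follows.

*Part (b).* Fix a pair $(\tilde L,\tilde X)$ in dimension $d$. Let $\mathcal X$ consist of the matrices in $\mathcal F_d$ that vanish on $\tilde L$. As before, $B=\mathcal A^*(\tilde X)$ is independent of $\xi$ restricted to $\mathcal F_m^+\times\mathcal X$.

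Apply Lemma C.4 conditionally, for $-\xi$ and with $\psi=\overline{\operatorname{tr}}((\gamma I-B)P)$. By (C.7) and $\mathbb E|W_d|_2\le1+o(1)$,

$$\min_{X'\in\mathcal X}\ \max_{P\in\mathcal F_m^+}\big[\gamma\,\overline{\operatorname{tr}}P-\xi(P,\tilde X+X')\big]\ge\varphi_\alpha(\gamma)-1-|\overline{\operatorname{tr}}B|-\varepsilon/2 .$$

The same union bound covers all pairs. The pair approximating a regular $X$ has $|\tilde X|_1\le\delta^{1/4}+1/K$. So $|\overline{\operatorname{tr}}B|=o(1)$ on $\Omega$, by (C.2) for $\mathcal A^*$. Taking $X'=OX_fO^\top$ and replacing $\tilde X+X'$ by $X$ again costs at most $CR/\sqrt K$. □

### C.8 Proof of the Width Threshold

A teacher may ignore features, so statement 1 for $m>2d$ follows from the case $m=2d$. Assume $\alpha\in[1,2]$, and let $P_\star$ attain

$$v:=\min\big\{|\mathcal A(P)^\circ|_2:\ P\succeq0,\ \overline{\operatorname{tr}}P=1\big\}.$$

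On $[0,2]$ we have $\varphi_\alpha'(\gamma)=\mathbb E(\alpha s+\gamma)_+/\varphi_\alpha(\gamma)\in[c,1]$, where $s$ is semicircular. Jensen's inequality gives $\varphi_\alpha(1)\ge1$, so $\gamma_\star\le1$.

We work on the events of the preceding lemmas. Lemma C.5 is used for at most three values of $\gamma$, with tolerance a small multiple of $\varepsilon$.

*Lower bound.* We have $v\le|\mathcal A(I)|_\infty\le C$, so (C.2) gives $|\mathcal A(P_\star)|_1\le C|P_\star|_1$. By Lemma C.3, $P_\star$ is regular.

If $\gamma:=\gamma_\star-\varepsilon/2$ is nonnegative, then $1-\varphi_\alpha(\gamma)\ge c\varepsilon$. Lemma C.5(a), applied to a multiple of $P_\star$, gives $v>\gamma$. Hence $v\ge\gamma_\star-\varepsilon/2$ in all cases.

*Upper bound.* Let $\gamma\in[0,2]$ satisfy $\varphi_\alpha(\gamma)\ge1+c\varepsilon$. We claim that $v\le\gamma$. Otherwise $v>0$, and we may set $X=\mathcal A(P_\star)^\circ/v$, so that $|X|_2=1$. First-order optimality gives

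$$\xi(P,X)\ge v\,\overline{\operatorname{tr}}P\ge\gamma\,\overline{\operatorname{tr}}P\qquad\text{for all }P\succeq0.\tag{C.9}$$

In particular $\mathcal A^*(X)\succeq0$, and so

$$|\mathcal A^*(X)|_1=\overline{\operatorname{tr}}\mathcal A^*(X)\le C|X|_1 .$$

By Lemma C.3 for $\mathcal A^*$, the matrix $X$ is regular. Dividing it by $|X_f|_2\le1$ preserves (C.9). This contradicts Lemma C.5(b) and proves the claim.

Taking $\gamma=\gamma_\star+\varepsilon/2$ gives $v\le\gamma_\star+\varepsilon/2$. If $\alpha\ge\sqrt2+\varepsilon$, we may take $\gamma=0$, and then $v=0$ exactly.

*Conclusion.* For $P\succeq0$ with $\overline{\operatorname{tr}}P=1$, (C.2) gives $\overline{\operatorname{tr}}\Psi(P)=Km(1+O(K^{-1/2}))$. Also $\Psi(P)^\circ=\sqrt{Kmd}\,\mathcal A(P)^\circ$. By Lemma 3.1,

$$\sqrt{\alpha K}\,\min_G\Delta(G)=\big(1+O(K^{-1/2})\big)\,v .$$

This proves statements 1 and 3. If $\alpha\le\sqrt2-\varepsilon$, then $\varphi_\alpha'\le1$ gives $\gamma_\star\ge1-\alpha/\sqrt2\ge\varepsilon/\sqrt2$. Hence $v\ge\gamma_\star-\varepsilon/2>0$, which proves statement 2. □
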